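# Descendants as Instruments without Linearity: A Complete Criterion for Equality Tests of Direct Effects, and NP-Hardness for Total Effects, in Discrete Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear structural equation model, a descendant of the cause or of the effect can serve as an instrumental variable. We study when instruments, descendants included, can show that an effect exists once linearity is dropped. We consider acyclic path diagrams with hidden variables, finite state spaces and arbitrary mechanisms. A hypothesis is called *testable* if it imposes a polynomial equality on the observed distribution that the diagram alone does not impose.

For every diagram, we prove that the absence of a direct effect of $X$ on $Y$ is testable if and only if there is an instrument, in a graphical sense that we define, at $Y$ or at a descendant of $Y$. This can be checked in polynomial time. If there is no instrument, every distribution of the model that is close enough to a positive product distribution is compatible with no effect. The result extends to any set of directed and bidirected edges.

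In contrast, it is NP-hard to decide whether the sharp hypothesis of no *total* effect is testable, even for binary variables. On a restricted class of diagrams we give an exact path criterion and show that the problem is NP-complete.

## 1 Introduction

An instrumental variable has two uses. In a linear structural equation model (SEM), it measures a causal effect. Without linearity it generally cannot do so, but it can still show that the effect exists. If $Z\to X\to Y$, with only $X$ and $Y$ confounded, then any dependence between $Z$ and $Y$ refutes the hypothesis that $X$ affects $Y$ in no unit of the population.

Chan and Kuroki (2010) showed that descendants of $X$ or $Y$ can be instruments for the first use, and asked whether their criteria, together with earlier ones, are complete. Later work extended the idea within linear models (Chen et al. 2017). Tramontano et al. (2024) gave a complete criterion for linear models with generic non-Gaussian errors. Without linearity, variables that are not ancestors of $Y$ never help to identify an effect on $Y$ (Shpitser and Pearl 2006). They can nevertheless supply the only evidence that the effect exists.

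Our aim is a complete account of the second use, for discrete variables and for tests based on equality constraints. We obtain two results.

- **Direct effects (Theorem 1).** In every acyclic path diagram, the absence of an edge is testable exactly when the edge has an instrument at its head or at a descendant of its head. Otherwise no test of any kind can detect the edge near independence. Of the two main examples of Chan and Kuroki, one has such an instrument and the other does not.
- **Total effects (Theorems 2 and 3).** The sharp hypothesis of no total effect can be untestable even when every directed edge is testable. Deciding its testability is NP-hard, although identifiability of a total effect can be decided in polynomial time.

We do not classify the further evidence that inequality constraints can give far from independence.

Section 2 defines the models and testability. Section 3 recalls the earlier results that we use. Section 4 proves the new results, and Section 5 discusses their scope.

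## 2 Preliminaries

A *path diagram* $G$ on a vertex set $\mathbf V$ has directed edges, which form no directed cycle, and bidirected edges, which we call *arcs*. We fix a topological order, to which "earlier", "later" and "last" refer. Vertices joined by an arc are *siblings*, and a vertex with a sibling is *confounded*.

For $S\subseteq\mathbf V$, the sets $\mathrm{pa}(S)$ and $\mathrm{sib}(S)$ contain all parents and all siblings of members of $S$. They may meet $S$. *Connected* always means connected by arcs inside the set. The connected components of a set are its *districts*.

Variable $v$ takes values in $\{0,\dots,k_v-1\}$, with $k_v\ge2$. A *model* of $G$ has independent, finite-valued latent variables and private noises. The children of each latent variable are pairwise siblings. Each $v$ is an arbitrary function of its parents, its latent variables and its noise. All our results also hold if every latent variable must have just two children, since our constructions use one latent variable per arc.

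A *unit* is a value of all latent variables and noises. It determines a *response function* $f_v$ from the values of $\mathrm{pa}(v)$ to the values of $v$. Two disjoint sets with no arc between them have independent response functions. We write $Y_x$ for the value of $Y$ in a unit when $X$ is set to $x$, and $\mathcal M(G)$ for the set of observed distributions of models of $G$.

A hypothesis about the model determines the set $\mathcal H\subseteq\mathcal M(G)$ of distributions compatible with it.

- The hypothesis is **testable** if some polynomial in the cell probabilities vanishes on $\mathcal H$ but not on all of $\mathcal M(G)$.
- It is **locally irrefutable** if every strictly positive product distribution has a neighbourhood $O$ with $O\cap\mathcal M(G)\subseteq\mathcal H$.

Fix the latent variables and their state spaces. The models are then parameterized by a product of simplices, and the observed distribution is polynomial in the parameters. Any finitely many models lie in a common parameter space of this kind. Hence, if finitely many polynomials in the parameters are each nonzero at some model, they are simultaneously nonzero at almost every point of a large enough parameter space.

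It follows that a testable hypothesis is refuted by the distribution of almost every such model. It also follows that the two properties exclude each other. Indeed, every parameter space contains a point that gives a prescribed product distribution, and a polynomial that vanishes near this point vanishes identically.

## 3 Previous Results on Testable Constraints

For $T\subseteq\mathbf V$ and a configuration $\mathbf x$ of all variables, let
$$Q[T](\mathbf x)=\Pr\big(f_v(\mathbf x_{\mathrm{pa}(v)})=x_v\text{ for all }v\in T\big).$$
Then $Q[\mathbf V]$ is the observed distribution $P$, and $Q[T]$ depends only on the coordinates in $T\cup\mathrm{pa}(T)$.

**Lemma 1** (Tian and Pearl 2002). *Suppose that $P$ is strictly positive.*

1. *If $v\in T$ has no child in $T$, then $Q[T\setminus\{v\}]=\sum_{x_v}Q[T]$.*
2. *If $D$ is a district of $T$, then $Q[D]=\prod_{v\in D}Q[T_{\le v}]/Q[T_{<v}]$. Here $T_{\le v}$ and $T_{<v}$ are initial segments of $T$, and their $Q$ is obtained from $Q[T]$ by summing out the later variables.*

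We use the following description of the sets that Evans (2018) calls parametrizable.

**Definition 1.** A nonempty connected set $S$ *supports* a set $A$ if every vertex of the symmetric difference $A\triangle S$ has a child in $S$. The set $A$ is *supported* if it has a support.

The last vertex of a support lies in $A$, and every support contains the last vertex $a$ of $A$. Therefore a union of supports of $A$ is again a support. We write $\langle v\rangle$ for the largest support of $\{v\}$. It is the largest connected set that contains $v$ and in which every other vertex has a child, so all its members are ancestors of $v$.

The largest support of $A$ is found by a *deletion procedure*. Start with $T=\mathbf V$ and apply the following steps until neither changes $T$:

- delete a vertex outside $A$ that has no child in $T$;
- replace $T$ by its district containing $a$.

Call the result $R(A)$. Neither step removes a vertex from any support of $A$. So $A$ is supported exactly when $R(A)$ supports it, which happens exactly when $A\subseteq R(A)\cup\mathrm{pa}(R(A))$. Applying Lemma 1 along the procedure expresses $Q[R(A)]$ as a rational function $q_A$ of $P$.

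**Lemma 2** (Evans and Richardson 2019; Evans 2018). *The strictly positive members of $\mathcal M(G)$ lie in a smooth embedded submanifold $\mathcal N(G)$ of the probability simplex, the nested Markov model. Its dimension is*
$$d(G)=\sum_{A\text{ supported in }G}\ \prod_{v\in A}(k_v-1).$$

In the terminology of those papers, $R(A)$ is an intrinsic set, and a supported $A$ lies between its recursive head and the union of its head and tail. Evans (2018) also proved that $\mathcal M(G)$ attains the dimension $d(G)$. Comparing two diagrams by this formula involves exponentially many sets.

Several earlier results concern pairs. The supported pairs are the *densely connected* pairs of Shpitser et al. (2018), which Evans (2021) identified as the pairs that can be dependent while everything else is independent. Bhattacharya et al. (2022) showed that a diagram imposes no equality constraint exactly when all pairs are densely connected. Shpitser et al. (2009) tested an edge through a dormant independence between its own endpoints. Such a test is unavailable when the endpoints are directly confounded, which is the case that calls for an instrument.

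## 4 New Results on Testable Effects

We first construct models near independence in which we control which parents each variable responds to in each unit. We then apply the construction to direct and to total effects.

### 4.1 Models Near Independence

A *routing* of $A$ consists of a support $S$ and a choice of a child $c(u)\in S$ for each $u\in A\triangle S$. It *uses* the edges $u\to c(u)$.

The next proof passes random signs along a spanning tree, in the manner of Evans (2018, 2021). It also attaches labels to the arcs, which force siblings to follow the same routing.

**Lemma 3.** *Let $H$ be $G$ or a diagram obtained from $G$ by deleting edges. Suppose that, for every set supported in $G$, we have chosen a routing in $H$. Let $p=\prod_v p_v$ be a strictly positive product distribution. Then every $P\in\mathcal M(G)$ close enough to $p$ is generated by a model of $H$ in which every unit has the following properties.*

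1. *Each variable either is* idle *or* runs *one of the chosen routings whose support contains it.*
2. *An idle variable ignores its parents. A variable $v$ that runs a routing reads only the parents $u$ with $c(u)=v$.*
3. *Two siblings in $H$ that are not idle run the same routing.*

*Proof.* For each $v$, fix a basis of the functions of $x_v$ with mean zero under $p_v$. Also put $s_v=\mathbf 1[x_v=0]-p_v(0)$, which has mean zero and never vanishes.

A *term* $\gamma$ consists of a set $A$ supported in $G$ and a basis function $h_v$ for each $v\in A$. Put $h_\gamma=\prod_{v\in A}h_v$. There are $d(G)$ terms, and the functions $h_\gamma$ are linearly independent. Let $(S_\gamma,c)$ be the routing of $A$, and fix a spanning tree of arcs of $H$ on $S_\gamma$.

Each arc of $H$ carries a uniformly random term, called its *label*, and a fair sign for every term. Each vertex also has a private uniformly random label. All these variables are independent. A vertex $v$ *runs* $\gamma$, and with it the routing of $\gamma$, if $v\in S_\gamma$ and its private label and the labels of all its arcs equal $\gamma$. A vertex that runs no term is idle. This gives properties 1 and 3.

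For $v\in S_\gamma$, let $a_v=h_v$ if $v\in A$ and $a_v=s_v$ otherwise. For $u\in A\triangle S_\gamma$, let $b_u=h_u$ if $u\in A$ and $b_u=1/s_u$ otherwise. The product of all the $a_v$ and $b_u$ is $h_\gamma$. Define
$$\varphi_{\gamma,v}=\eta\,\rho_{\gamma,v}\,\sigma_{\gamma,v}\,a_v(x_v)\prod_{u:\,c(u)=v}b_u(x_u).$$
Here $\sigma_{\gamma,v}$ is the product of the $\gamma$-signs on the tree arcs at $v$. The factor $\rho_{\gamma,v}$ is a parameter $\theta_\gamma\in(-1,1)$ for the last vertex of $S_\gamma$, and is $1$ for the other vertices. The constant $\eta>0$ is small enough that $|\varphi_{\gamma,v}|<1$.

An idle variable is drawn from $p_v$. A variable that runs $\gamma$ is drawn from $p_v(1+\varphi_{\gamma,v})$, which is a distribution because $a_v$ has mean zero. The draw uses private noise and only the parents appearing in $\varphi_{\gamma,v}$. This gives property 2.

The observed distribution is
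$$P_\theta=p\cdot E\prod_v\Big(1+\sum_\gamma\mathbf 1[v\text{ runs }\gamma]\,\varphi_{\gamma,v}\Big).$$
Expand the product and average over the signs. A summand survives only if, for every $\gamma$, the set of vertices contributing a factor $\varphi_{\gamma,v}$ is closed under adjacency in the tree. This set must therefore be empty or all of $S_\gamma$. Consequently $P_\theta$ is a polynomial in $\theta$ of the form
$$P_\theta=p\Big(1+\sum_\gamma\kappa_\gamma\theta_\gamma h_\gamma+O(\|\theta\|^2)\Big),\qquad\kappa_\gamma=\eta^{|S_\gamma|}\Pr(\text{all of }S_\gamma\text{ runs }\gamma)>0.\tag{1}$$

The map $\theta\mapsto P_\theta$ takes values in $\mathcal N(G)$ and has rank $d(G)$ at $\theta=0$. By Lemma 2 and the inverse function theorem, its image contains a neighbourhood of $p$ in $\mathcal N(G)$. ∎

When only one $\theta_\gamma$ is nonzero, the remainder in (1) vanishes, because each term contributes at most once to a summand. Taking $H=G$, we see that for every term $\gamma$ and every small $\varepsilon$,
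$$p\,(1+\varepsilon h_\gamma)\in\mathcal M(G).\tag{2}$$

### 4.2 Direct Effects

The hypothesis that $X$ has no direct effect on $Y$ says that $f_Y$ does not depend on $X$ in any unit. Its set of distributions is $\mathcal M(G')$, where $G'$ is $G$ without the edge $X\to Y$.

**Example 1.** Consider
$$X\to Y\to Z\to W,\qquad X\leftrightarrow Y,\qquad X\leftrightarrow W,$$
the second example of Chan and Kuroki (2010). The set $\{X,Y,W\}$ supports $\{Y,W\}$ in $G$. In $G'$ this pair has no support, and $W$ is independent of $Y$ given $Z$. So the descendant $W$ tests the effect without any assumption of linearity. If we add the edge $X\to Z$, the test becomes the statement that $\sum_xP(x\mid y)P(w\mid x,y,z)$ does not depend on $y$.

**Example 2.** Consider
$$Z\to Y\to T,\qquad X\to Y,\qquad X\leftrightarrow Y,\qquad X\leftrightarrow T.$$
The variable $Z$ neither causes $X$ nor is confounded with it. Nevertheless $Z$ is independent of $T$ given $Y$ in $G'$, while $\{X,Y,T\}$ supports $\{Z,T\}$ in $G$. Here the test takes place at a descendant of $Y$, and neither of the two variables tested is $X$ or $Y$.

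These examples suggest the following definition, which also covers arcs.

**Definition 2.** Let $e$ be a directed edge or an arc with endpoints $X$ and $Y$, where $Y$ is the later one. A variable $W\ne T$ is an *instrument for $e$ at $T$* if the following two conditions hold.

1. In $G$, we have $Y\in\langle T\rangle$ and $W\in\mathrm{pa}(\langle T\rangle)\cup\mathrm{sib}(\langle T\rangle)$.
2. In $G$ with $e$ removed, $\{W,T\}$ is not supported.

Condition 1 makes $T$ equal to $Y$ or a descendant of $Y$. It also implies that $\{W,T\}$ is supported in $G$, by $\langle T\rangle$ or by $\langle T\rangle\cup\{W\}$. An ordinary instrument is a case with $T=Y$. An edge with no other connection between its endpoints has the instrument $W=X$ at $T=Y$.

We first show that a pair which loses its support yields a test. Let $G'$ be obtained from $G$ by deleting any edges. Suppose that $\{u,t\}$, with $u$ earlier than $t$, is supported in $G$ but not in $G'$. Run the deletion procedure for $\{u,t\}$ in $G'$, obtaining a set $R$ and a rational function $q$. Then $u\notin R\cup\mathrm{pa}(R)$ in $G'$. Hence every strictly positive $P\in\mathcal M(G')$ satisfies
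$$q(P)(\mathbf x)\text{ does not depend on }x_u.\tag{3}$$

By (2), $\mathcal M(G)$ contains a strictly positive distribution
$$P^*=p^*(x_t\mid x_u)\prod_{v\ne t}p_v(x_v)$$
in which $p^*$ depends on $x_u$. Apply the operations defining $q$ to $P^*$. We claim that at each stage, with current set $T$, the result is $p^*(x_t\mid x_u)\prod_{v\in T\setminus\{t\}}p_v(x_v)$.

The first kind of step never sums out $u$ or $t$, so it preserves this form. In a district step, the factor of $t$ in Lemma 1 is $p^*(x_t\mid x_u)$, because $u$ is earlier than $t$. The factor of every other $v$ is $p_v$, and $t$ stays in the set. This proves the claim, so $P^*$ violates (3).

Clearing denominators in (3) and multiplying by all cell probabilities gives a polynomial that vanishes on $\mathcal M(G')$ but not at $P^*$. Thus $\mathcal M(G')$ is testable.

The converse needs more, since a constraint could in principle involve three or more variables without being visible in any pair. The following lemma shows that this does not happen when an edge is deleted.

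**Lemma 4.** *If $e$ has no instrument, then $G$ and $G'=G\setminus e$ have the same supported sets.*

*Proof.* Unprimed notation refers to $G$ and primed notation to $G'$. Write $u\rightsquigarrow v$ if $u$ has a $G'$-child in $\langle v\rangle'$. In that case $u$ is a proper ancestor of $v$. A *tie* of $u$ and $v$ is a $G'$-support of $\{u,v\}$ that contains both vertices. A support of $\{u,v\}$ that contains only $v$ is a support of $\{v\}$. So if $\{u,v\}$ is supported in $G'$, then $u$ and $v$ have a tie, or $u\rightsquigarrow v$, or $v\rightsquigarrow u$. Note also that $\langle v\rangle'\subseteq\langle v\rangle$.

Let $A$ be supported in $G$, with largest support $S$. We may assume that $S$ does not support $A$ in $G'$. Then $Y\in S$, and if $e$ is an arc then also $X\in S$. Since $X$ is not an instrument at $Y$, the pair $\{X,Y\}$ is supported in $G'$.

**Case 1: $X\notin\langle Y\rangle$.** Suppose that $e$ is directed. A tie of $X$ and $Y$ would be a $G$-support of $\{Y\}$ containing $X$, so there is none. Hence $X\rightsquigarrow Y$, and $S\cup\langle Y\rangle'$ supports $A$ in $G'$.

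Suppose that $e$ is an arc. Then $X\rightsquigarrow Y$ would put $X$ in $\langle Y\rangle$. Hence there is a tie $C$ of $X$ and $Y$, and $S\cup C$ supports $A$ in $G'$.

**Case 2: $X\in\langle Y\rangle$.** Let $v$ be the last vertex of $S$ such that $X,Y\in\langle v\rangle$, and put $B=\langle v\rangle$. Since $S\cup B$ supports $A$, we have $B\subseteq S$. Both endpoints of $e$ lie in $B$, so every edge with an endpoint outside $B$ belongs to $G'$.

There is no instrument at $v$. Therefore $\{u,v\}$ is supported in $G'$ for every $u\ne v$ in $\mathrm{pa}(B)\cup\mathrm{sib}(B)$. We draw three consequences.

(a) *If $u\in\mathrm{sib}(B)\cap(S\setminus B)$, then $u$ and $v$ have a tie.* If $u\rightsquigarrow v$, then $B\cup\{u\}$ supports $\{v\}$, contrary to $u\notin B$. If $v\rightsquigarrow u$, then $B\cup\langle u\rangle'$ is connected in $G$, and each of its vertices other than $u$ has a child in it. So $X,Y\in\langle u\rangle$. But $u\in S$ is then later than $v$, contrary to the choice of $v$.

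(b) *If $u\in\mathrm{pa}(B)\setminus B$, then $u\rightsquigarrow v$.* Since $u$ is an ancestor of $v$, we cannot have $v\rightsquigarrow u$. If $C$ were a tie of $u$ and $v$, then $B\cup C$ would be a support of $\{v\}$ containing $u$.

(c) *If $u\in B\setminus\{v\}$, then $u\rightsquigarrow v$ or $u$ and $v$ have a tie.* Again $u$ is an ancestor of $v$.

Let $\tilde S$ be the union of the following sets:

- $S\setminus B$ and $\langle v\rangle'$;
- a tie with $v$ for each vertex in (a);
- a tie with $v$ for each $u\in(A\cap B)\setminus\{v\}$ that has one.

Every district of $S\setminus B$ contains a vertex of type (a), because $S$ is connected. Hence $\tilde S$ is connected in $G'$. It remains to find a $G'$-child in $\tilde S$ for each $u\in A\triangle\tilde S$.

First let $u\in\tilde S\setminus A$. If $u\in\langle v\rangle'\setminus\{v\}$, or if $u$ belongs to one of the ties without being one of its two ends, then such a child exists by definition. Otherwise $u\in(S\setminus B)\cup\{v\}$, and $u$ has a $G$-child $z\in S$. If $z\notin B$, then $z$ is the required child. If $z\in B$, then $u\ne v$, and (b) gives a child in $\langle v\rangle'$.

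Now let $u\in A\setminus\tilde S$. If $u\in B$, then $u\neq v$ and $u$ has no tie with $v$, so (c) gives a child in $\langle v\rangle'$. Otherwise $u\notin S$, and $u$ has a $G$-child $z\in S$. As before, either $z\notin B$ is the required child, or (b) applies.

Thus $\tilde S$ supports $A$ in $G'$. Conversely, every support in $G'$ is a support in $G$. ∎

Now let $G'$ be obtained by deleting any set of edges, and suppose that $G$ and $G'$ have the same supported pairs. Delete the edges one at a time. No pair loses its support at any step, so no deleted edge has an instrument in the diagram from which it is deleted. By Lemma 4, every set supported in $G$ has a routing in $G'$. Lemma 3 with $H=G'$ then shows that $\mathcal M(G')$ is locally irrefutable.

For $n$ vertices and $m$ edges, the deletion procedure takes $O(n(n+m))$ time per pair. We have proved the following theorem.

**Theorem 1.** *Let $G$ be any acyclic path diagram, with any finite state spaces, and let $G'$ be obtained by deleting any set of directed edges and arcs.*

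1. *If some pair is supported in $G$ but not in $G'$, then $\mathcal M(G')$ is testable, and (3) is a test.*
2. *Otherwise $\mathcal M(G')$ is locally irrefutable, and in particular not testable.*

*The two cases can be distinguished in time $O(n^3(n+m))$. The absence of a single edge $X\to Y$ is testable if and only if that edge has an instrument at $Y$ or at a descendant of $Y$.*

For an application, take the first example of Chan and Kuroki (2010):
$$Z\to X\to Y,\qquad X\to W,\qquad Z\leftrightarrow W,\qquad Z\leftrightarrow Y,\qquad X\leftrightarrow Y.$$
After $X\to Y$ is deleted, five of the six pairs are still adjacent, and $\{Z,X,W,Y\}$ supports the sixth pair $\{W,Y\}$. The linear coefficient of $X\to Y$ is identifiable in this diagram. Yet without linearity, no distribution near independence shows that the effect exists.

Theorem 1 also shows that descendants cannot be left out. In Example 2 the effect is testable, but it is locally irrefutable once $T$ is removed from the diagram.

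### 4.3 Total Effects

The *sharp null* for $(X,Y)$ is the hypothesis that, with probability one, $Y_x$ is the same for all $x$. It does not say that any particular edge is absent.

**Example 3.** Consider
$$Z\to X\to M\to C\to Y,\qquad Z\to Y,\qquad X\leftrightarrow M\leftrightarrow Y.$$
There is one directed path from $X$ to $Y$, and each of its edges is testable by Theorem 1. However, the latent variable shared by $M$ and $Y$ can make $M$ respond to $X$ in some units and $Y$ respond to $C$ in others, and never both in the same unit. We will see that the sharp null is locally irrefutable. It becomes testable if either $Z\to Y$ or $M\leftrightarrow Y$ is removed.

We determine when this happens in the following class of diagrams.

**Definition 3.** A diagram is *buffered* for $(X,Y)$ if the following conditions hold.

1. $X$ has exactly one child $M$, and $X\leftrightarrow M$.
2. No directed edge other than $X\to M$ joins two confounded variables.
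3. No sibling of $X$ other than $M$ has a parent that is both a descendant of $X$ and a proper ancestor of $Y$.

For a directed path $\pi=(X,v_1,\dots,v_r)$ with $v_1=M$ and $v_r=Y$, let $K(\pi)$ be the district of $\{v_1,\dots,v_r\}$ that contains $M$. The path is *instrumented* if some $w\in\mathrm{pa}(X)\cup\mathrm{sib}(X)$ satisfies
$$w\notin K(\pi)\cup\mathrm{pa}(K(\pi))\cup\mathrm{sib}(K(\pi)).\tag{4}$$

The variable $w$ may be a descendant of $Y$, as in the first diagram of Example 1.

**Lemma 5.** *If a buffered diagram has no instrumented path, the sharp null is locally irrefutable.*

*Proof.* We choose a routing for each supported set $A$, starting from any support $S$. If $M\notin S$, or if $X\notin A\cup S$, no routing on $S$ uses $X\to M$. If $M\in S$ and $X\in A$, replace $S$ by the support $S\cup\{X\}$. Again no routing uses $X\to M$.

In the remaining case, $X\in S\setminus A$ and $M\in S$. Let $K_S$ be the district of $S\setminus\{X\}$ that contains $M$. Suppose that
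$$\mathrm{pa}(X)\cup\mathrm{sib}(X)\subseteq K_S\cup\mathrm{pa}(K_S)\cup\mathrm{sib}(K_S).\tag{5}$$
By condition 2, the parents of $X$ are unconfounded and its siblings are not parents of $K_S$. So every parent of $X$ has a child in $K_S$, and every sibling of $X$ lies in $K_S$ or has an arc to $K_S$. Every district of $S\setminus\{X\}$ contains a sibling of $X$, so $S\setminus\{X\}=K_S$. Hence $S\setminus\{X\}$ supports $A$, and we use it instead of $S$.

With these choices, a routing uses $X\to M$ only if its support violates (5). Apply Lemma 3 with $H=G$, and suppose that $Y_x\ne Y_{x'}$ in some unit of the resulting model. Tracing the difference backwards gives a directed path $\pi$ from $X$ to $Y$ on which each variable after $X$ reads its predecessor. None of these variables is idle.

In particular, $M$ runs a routing that uses $X\to M$. Let $S$ be its support. By property 3 of Lemma 3, all of $K(\pi)$ runs this routing, so $K(\pi)\subseteq K_S$. A vertex that violates (5) then satisfies (4). Thus $\pi$ is instrumented, a contradiction. ∎

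**Lemma 6.** *If a buffered diagram has an instrumented path, the sharp null is testable.*

*Proof.* Let $\pi$ and $w$ satisfy (4), and put $v_0=X$. Passing to a shortest directed path within the vertices of $\pi$ can only shrink $K=K(\pi)$. So we may assume that $v_{j-1}$ is the only parent of $v_j$ on $\pi$.

Consider a confounded $v_j$ with $j\ge1$. By condition 2, its other parents are unconfounded, and they lie off the path. Set them to $0$, and regard $f_{v_j}$ as a function of $v_{j-1}$ alone. Say that $v_j$ *responds* in a unit if this function is not constant.

*Step 1: responses are transmitted.* Fix response functions $\mathbf f$ for all confounded variables, such that every confounded $v_j$ with $j\geq1$ responds. Choose $x,x'$ with $f_M(x)\ne f_M(x')$. For each $y$, the difference
$$\Pr(Y_x=y\mid\mathbf f)-\Pr(Y_{x'}=y\mid\mathbf f)\tag{6}$$
is a polynomial in the kernels $Q[v]$ of the unconfounded variables.

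For some $y$, this polynomial is nonzero at the following deterministic kernels. Unconfounded variables off the path equal $0$. Each unconfounded $v_j$ reads only $v_{j-1}$, and maps the two distinct values that reach it to two distinct values. If the next variable on the path is confounded, these are chosen to be values that it distinguishes. This is possible because no two consecutive variables among $v_1,\dots,v_r$ are confounded.

Let $g$ be the product of one such nonzero polynomial (6) for each of the finitely many $\mathbf f$. If $g\ne0$, and if all confounded $v_j$ respond simultaneously with positive probability, then the sharp null is false.

*Step 2: responses can be certified.* The confounded variables among $v_1,\dots,v_r$ split into districts $L$, one of which is $K$. Their response functions are independent across districts. For confounded $v_j$ with $j\ge2$, put
$$\delta_j=\mathbf 1[f_{v_j}(1)=0]-\mathbf 1[f_{v_j}(0)=0].$$
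Let $\Delta_L$ be the product of the $\delta_j$ over $v_j\in L$ with $j\ge2$. For $L\ne K$, define $\psi_L=E\,\Delta_L$. This vanishes unless all of $L$ responds with positive probability.

For $c\in\{0,1\}$, let $I_c$ be the indicator that $f_M$ returns $0$ when it receives the output of $f_X$. Here $w$ is set to $c$ if it is a parent of $X$, and all other parents of $X$ are set to $0$. Let $J$ be the indicator that $f_w$ returns $0$ when its parents are set to $0$. Define
$$\psi_K=\begin{cases}E[\Delta_K(I_1-I_0)],&w\in\mathrm{pa}(X),\\ \mathrm{Cov}(\Delta_KI_0,\,J),&w\in\mathrm{sib}(X).\end{cases}$$

Suppose that, almost surely, some member of $K$ does not respond. Then $f_M$ is constant whenever $\Delta_K\ne0$. In the first case this gives $\Delta_K(I_1-I_0)=0$. In the second case, $\Delta_KI_0$ is almost surely a function of the response functions of $K$ alone, and by (4) these are independent of $f_w$. In both cases $\psi_K=0$.

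Together with Step 1, this shows that every model satisfying the sharp null has
$$g\prod_L\psi_L=0.\tag{7}$$

*Step 3: equation (7) is a constraint on $P$.* Expand the products $\Delta_L$. For $L\ne K$, the number $\psi_L$ becomes a signed sum of values of $Q[L]$. The number $\psi_K$ becomes a polynomial in values of $Q[K\cup\{X\}]$ and, in the second case, of $Q[K\cup\{X,w\}]$ and $Q[\{w\}]$.

The settings required in these expansions are consistent. The predecessors that we vary are distinct, and none of them is another parent of a confounded path variable or a parent of $X$. In the first case, $w$ is not a parent of $K$, by (4). In the second case, no varied predecessor is a parent of $w$, by condition 3.

The only directed edge inside a district of $G$ is $X\to M$, and each of the sets above contains $X$ if it contains $M$. Lemma 1 therefore expresses all these values, and the kernels in $g$, as rational functions of a strictly positive $P$.

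*Step 4: the constraint is not vacuous.* We know that $g$ is nonzero at some model. Now let every confounded $v_j$ output $\mathbf 1[v_{j-1}=1]$, so that $\delta_j=-1$ and $\psi_L=\pm1$ for $L\ne K$. If $w$ is a parent of $X$, let $X=\mathbf 1[w=1]$, which gives $\psi_K=\pm1$. If $w$ is a sibling, let $X$ and $w$ both equal a fair bit on their arc, which gives $\psi_K=\pm1/4$.

Each factor of (7) is thus a polynomial in the model parameters that is nonzero at some model. By Section 2, the product is nonzero at some model with strictly positive $P$. Clearing denominators and multiplying by all cell probabilities gives the required polynomial. ∎

Lemmas 5 and 6 give the following theorem.

**Theorem 2.** *Let $G$ be buffered for $(X,Y)$, with any finite state spaces. The sharp null is testable if there is an instrumented path from $X$ to $Y$, and locally irrefutable otherwise.*

In Example 3 we have $K(\pi)=\{M,Y\}$ and $Z\in\mathrm{pa}(Y)$. The path is not instrumented, but it becomes so if $Z\to Y$ or $M\leftrightarrow Y$ is removed.

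This obstruction can be made to depend on pairs of vertices along the path. We use the standard encoding of satisfiability by paths that avoid forbidden pairs (Gabow et al. 1976). Given a formula in conjunctive normal form with $s$ nonempty clauses, build a diagram as follows.

- Start with $Z\to X\to M\to C_0$ and $X\leftrightarrow M$, and put $Y=C_s$.
- For each literal $\ell$ in clause $j$, add a vertex $L_{j,\ell}$ with $C_{j-1}\to L_{j,\ell}\to C_j$.
- Add $M\leftrightarrow L_{j,\ell}$ if $\ell$ is positive, and $Z\to L_{j,\ell}$ if $\ell$ is negative.
- Join two literal vertices by an arc whenever their literals are complementary.

The vertices $Z,C_0,\dots,C_s$ are unconfounded, and $M$ is the only child and the only sibling of $X$. So the diagram is buffered, and the only candidate for $w$ in (4) is $Z$.

A directed path $\pi$ from $X$ to $Y$ selects one literal from each clause. The set $K(\pi)$ contains all selected positive literals. It contains a selected negative literal exactly when the complementary literal is also selected. Hence $Z\in\mathrm{pa}(K(\pi))$ exactly when the selection is inconsistent, and an instrumented path exists exactly when the formula is satisfiable.

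An instrumented path can be verified in polynomial time. Together with Theorem 2, this proves our last result.

**Theorem 3.** *Given an acyclic path diagram and vertices $X,Y$, it is NP-hard to decide whether the sharp null of no total effect is testable. This holds when all variables are binary and $X$ has a single child. On buffered diagrams the problem is NP-complete.*

## 5 Discussion and Conclusion

For discrete variables, we have determined exactly which direct effects can be detected by equality constraints. Instruments at the outcome or at its descendants are complete for this purpose, and the descendants cannot be omitted. For total effects, no criterion can be both complete and checkable in polynomial time unless P = NP.

Theorem 1 also bears on the discussion of robustness in Chan and Kuroki (2010), where agreement between two formulas is taken to support a model. Let $G'$ be the assumed diagram and $G$ a relaxation of it. In the discrete nonparametric setting, some equality check can distinguish the two exactly when the relaxation creates a new supported pair. It is essential here that one diagram contains the other. The diagrams $Z\to X\to Y$ and $Z\to X\leftarrow Y$ have the same supported pairs but different constraints.

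The word "locally" cannot be dropped from Theorem 1. Consider
$$Y\leftarrow X\to W,\qquad Y\leftrightarrow X\leftrightarrow W,$$
the unrelated confounding model of Evans (2012). The edge $X\to Y$ has no instrument, since all pairs remain supported without it. Let $U_1,U_2$ be independent fair bits, and put $X=U_1\oplus U_2$, $Y=(X,U_1)$ and $W=U_2$. In any model of this distribution, for all bits $x$ and $u$,
$$\tfrac14\le\Pr\big(Y_x=(x,u)\big)\,\Pr\big(W_x=u\oplus x\big).$$
Taking square roots, summing over $u$ and applying the Cauchy–Schwarz inequality shows that the first coordinate of $Y_x$ equals $x$ almost surely. So far from independence, a descendant can establish an effect through inequalities alone. Bellot (2026) gives a related example in which a descendant tightens a bound. A complete classification of such evidence is part of the problem of observational equivalence with hidden variables (Ansanelli et al. 2025), which we have not solved.

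Three further limits should be stated. Our proofs are for finite state spaces. The exact criterion for total effects covers only buffered diagrams, although the hardness result applies to the general problem. Finally, we have answered the counterpart of Chan and Kuroki's completeness question for testing without linearity, and not their original question about identifying linear coefficients.
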